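# Limits of the Multiplication Law for Causal Strength

Claude

*Autonomous unpublished manuscript*

**Abstract**

Along a single path of binary variables, causal strength, measured as a difference of probabilities under intervention, is the product of the strengths of the links. Sprenger (2016) uses this law to characterize the difference measure and asks what holds in larger networks. This paper locates the point at which such laws give out. First, let each of $n$ binary variables depend on its $d$ predecessors. For $d\le\log_2(n/2)$, the pairwise strengths satisfy determinantal identities. But for every $\gamma>0$ and large $n$, memory $d\le(1+\gamma)\log_2 n$ suffices to realize *every* assignment of strengths below a positive size that depends only on $\gamma$. Second, if the graph is unrestricted, this size can be taken to be $1/16$, still without hidden variables. Raising it to $1/2-\delta$ for all $n$ takes $\log_2(1/\delta)+O(1)$ hidden binary variables. Third, for any size above $1/2$, reproducing all possible assignments within a sufficiently small fixed error takes of the order of $\log\log n$ hidden binary variables.

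## 1 Introduction

Causal claims rarely come alone. A drug affects a blood marker, the marker affects recovery, and the drug affects recovery. When each claim carries a number, we expect the numbers to constrain one another. Good (1961) built his causal calculus on this expectation. Sprenger (2016) turns it into an axiom, Multiplicativity on Single Paths, which is central to his case for the difference measure

$$\eta_d(\mathrm C,\mathrm E)=p(\mathrm E\mid do(\mathrm C))-p(\mathrm E\mid do(\neg\mathrm C)).$$

He leaves open how strengths combine in networks with several paths.

| Intervention | Outcome | Strength |
|---|---|---|
| Drug | Marker | $+0.06$ |
| Marker | Recovery | $+0.06$ |
| Drug | Recovery | $-0.06$ |

*Table 1: Three fictitious trial reports.*

On a single path, the last entry of Table 1 would have to be $0.0036$. One additional arrow removes the conflict, and such reversals are familiar from the surrogate paradox (Chen et al., 2007). One might still expect conflicts to return as reports accumulate, because probabilities are bounded. In an additive model, for example, at most sixteen causes that do not affect each other can each raise the probability of an effect by $0.06$.

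I show that this expectation fails in general. Any table of strengths of absolute value at most $1/16$, on any number of variables, belongs to a causal Bayes net on exactly those variables. With a smaller constant, the net can be a chain in which each variable depends on about $\log_2 n$ predecessors. That number of parents is asymptotically optimal. I also determine how many hidden variables are needed as the strengths grow, and find a threshold at $1/2$.

The closest earlier result is due to Jahn and Janzing (2026). They observe that every acyclic collection of linear bivariate causal statements is compatible with a multivariate linear model. Linear models need not keep probabilities between zero and one, which is the main difficulty here. For discrete variables, Manski (1990) bounds a single effect, while Kang and Tian (2006) and Sachs et al. (2026) derive constraints for a given graph with hidden variables. Gresele et al. (2022) study the merging of marginal causal models, and Dawid et al. (2019) treat chains of binary mediators. The present results differ in holding uniformly in the number of variables and in matching each construction with a lower bound on parents or hidden variables.

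Section 2 sets up the framework and Section 3 states the theorems. Section 4 applies them to trial reports, and Section 5 lists open questions. The proofs are in the appendix.

## 2 The Framework: Tables of Causal Strength

### 2.1 Models and Tables

A **model** is a finite sequence of variables with values $\pm1$, together with a directed graph whose arrows point forward. Each variable has a mechanism, which specifies its distribution for every configuration of its parents. An intervention replaces one mechanism by a constant. The model is **positive** if all probabilities in its mechanisms lie strictly between zero and one. A positive model is determined by its graph and its joint distribution, as in Sprenger's framework.

Variables $X_1,\dots,X_n$, occurring in this order, are **listed** ($n\ge2$). All others are **hidden**. These may stand anywhere in the sequence, so they include both confounders and mediators. The table of the model consists of the strengths

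$$t_{ij}=p(X_j=1\mid do(X_i=1))-p(X_j=1\mid do(X_i=-1)),\qquad i<j.$$

More generally, a **table** is any real array $(t_{ij})_{i<j}$. It is **possible** if it is the table of some model, and **bounded by $r$** if all $|t_{ij}|\le r$. Its $j$th column is $(t_{ij})_{i<j}$. A **chain of memory $d$** is a model without hidden variables in which the parents of $X_j$ are among $X_{j-d},\dots,X_{j-1}$.

The following property expresses the absence of laws.

**Freedom up to $r$.** A class of models is free up to $r$ if every table bounded by $r$ is the table of a model in the class.

If a class is free up to $r$, no equation or inequality valid throughout the class excludes any combination of strengths of that size. Logarithms are to base 2.

### 2.2 Observation and Intervention

Three lemmas connect tables with joint distributions. Let $W_i$ be the values of all variables preceding $X_i$, hidden ones included. Expectations without $do$ refer to the undisturbed model. Put

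$$e_i(w)=\min_{a=\pm1}p(X_i=a\mid W_i=w),\qquad e_i=\mathbb E\,e_i(W_i),$$

$$Z_i=\frac{X_i}{p(X_i\mid W_i)},\qquad Y_i=e_i(W_i)Z_i,$$

where $p(X_i\mid W_i)$ is the conditional probability of the value actually taken. Thus $e_i$ is the error probability of the best prediction of $X_i$ from its past.

**Lemma 1.** *In every model, $|Y_i|\le1$, the $Y_i$ are pairwise orthogonal, and for $i<j$,*

$$\big|2t_{ij}-\mathbb E[(X_i+Y_i)X_j]\big|\le1-2e_i,\tag{1}$$

$$\big|2t_{ij}-\mathbb E[X_iX_j]\big|\le1.\tag{2}$$

Inequality (2) is Manski's (1990) bound. Inequality (1) refines it: a variable that comes close to attaining the bound in both directions must be nearly predictable.

The second lemma adapts the usual argument for the sharpness of such bounds. When a variable is determined by its past, later variables can notice an intervention on it and respond as we please.

**Lemma 2.** *Let $p$ be a joint distribution of listed and hidden variables, and let $D_i=p(e_i(W_i)=0)$. Every table with*

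$$\big|2t_{ij}-\mathbb E[Z_iX_j]\big|\le D_i\qquad(i<j)$$

*belongs to a model on these variables with distribution $p$. In particular, if the hidden variables come first and determine the listed ones, then (2) suffices.*

The third lemma removes determinism from a finished construction.

**Lemma 3.** *Let a model without hidden variables have table $t$. Suppose that for each $j\ge2$, every column near the $j$th column of $t$ can be obtained by changing only the mechanism of $X_j$, keeping its parents. Then some positive model with the same graph has table $t$.*

## 3 The Limit Theorems

### 3.1 Memory and the Multiplication Law

Chains of memory one are single paths. As memory increases, the multiplication law first weakens and then disappears.

**Theorem 1 (Memory Threshold).**

*(a) In a chain of memory $d$, every block $(t_{ij})_{i\le m<j}$ has rank less than $2^d$. If $2^d<(n-1)/2$, the tables of all models with no hidden variables and at most $d$ parents per variable form a set of Lebesgue measure zero.*

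*(b) For every $\gamma>0$ there are $c>0$ and $n_0$ such that, for all $n\ge n_0$, the positive chains of memory at most $(1+\gamma)\log n$ are free up to $c$.*

Part (a) is elementary, and its rank argument is standard for finite-state processes (Gilbert, 1959). For $d=1$ the vanishing minors reflect Multiplicativity on Single Paths. Nontrivial identities persist as long as $d\le\log(n/2)$.

Part (b) shows that slightly more memory destroys the inequalities as well as the identities. Since $c$ does not depend on $n$, the strength of $X_1$ on a very distant $X_n$ can be prescribed independently of all other entries. In the construction, an intervention leaves a record of its position, which later variables pass along. The record is disguised so that it contributes no strength of its own.

### 3.2 Weak Causes and the Threshold at One Half

Without a restriction on the graph, there is a simple explicit constant.

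**Theorem 2 (Freedom without Hidden Variables).** *For every $n$, the positive models without hidden variables are free up to $1/16$.*

To measure the cost of larger strengths, let $h(n,r,\varepsilon)$ be the least number $h$ with the following property: every possible table on $n$ variables that is bounded by $r$ is matched, within $\varepsilon$ in each entry, by a model with at most $h$ hidden variables.

**Theorem 3 (Cost of Approaching One Half).** *Let $0\le\varepsilon\le r\le1/2$ and $\theta=\frac12-r+\varepsilon+\frac1n$. Every table bounded by $r$ is possible, and*

$$\log(1/\theta)-7<h(n,r,\varepsilon)\le\log(1/\theta)+3.$$

So $\log(1/\delta)+O(1)$ hidden variables are necessary and sufficient for freedom up to $1/2-\delta$ at all $n$. No fixed number reaches $1/2$.

### 3.3 Strong Causes and Hidden Variables

At $r=1/2$, any fixed tolerance $\varepsilon>0$ still keeps the number of hidden variables bounded. Above $1/2$ this ceases to be true.

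**Theorem 4 (Cost beyond One Half).** *Let $r>1/2$ and $\alpha<1$. For every sufficiently small fixed $\varepsilon>0$ and all sufficiently large $n$,*

$$\alpha\log\log n\le h(n,r,\varepsilon)\le\log\log n+2\log(1/\varepsilon)+1.$$

The lower bound covers hidden variables in any position and arbitrary mechanisms. Its proof borrows from theoretical computer science the linearity test of Blum et al. (1993), its Fourier analysis (Bellare et al., 1996), and the device of listing all Boolean functions of a few bits (Bellare et al., 1998).

## 4 Application: Comparing Trial Reports in Medicine

In clinical terms, $\eta_d$ is absolute risk reduction. Suppose that $n$ binary variables have a known causal order, and that each pairwise strength has been reported by a trial in one common population. Can a reviewer establish, from these numbers alone, that some report is wrong?

If no reported strength exceeds 6.25 percentage points, the answer is no. By Theorem 2, this remains so even if the reviewer knows that no variable has been omitted. By Theorem 3, three hidden binary variables extend the conclusion to about 31 points (the construction gives $5/16$). A criticism of such reports must therefore draw on the graph, the form of the mechanisms, or further data.

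Large strengths can be informative in another way. The proof of Theorem 3 shows that if eighty variables each lower the probability of every later one by at least one half, then some variable is missing from the list. Theorem 4 shows that suitable tables certify arbitrarily many missing variables, with a tolerance for measurement error that does not shrink as that number grows.

## 5 Discussion

Multiplicativity on Single Paths has a generalization to chains of small memory, namely the rank condition of Theorem 1(a). For weak causes it has no generalization to chains of memory $(1+\gamma)\log n$. This leaves Sprenger's characterization of $\eta_d$ untouched, but it limits the program of extending that characterization to a calculus for networks. Decompositions such as Pearl's (2001) are not affected, because they use more information than pairwise total strengths.

Three questions remain. First, what is the largest size up to which models without hidden variables are free for all $n$? The proofs place it between $1/16$ and $1/2-1/80$. Second, does memory $\log n+O(1)$ suffice for freedom up to a fixed constant? Third, the mechanisms constructed here are not monotone, and their probabilities may be very close to zero or one. It would be useful to know what happens under contextual unanimity, where each parent acts in the same direction in all contexts.

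## A Proofs of the Theorems

**Proof of Lemma 1:** Write $m(w,a)=\mathbb E[X_j\mid W_i=w,\,do(X_i=a)]\in[-1,1]$. Then

$$2t_{ij}=\sum_wp(w)\sum_{a=\pm1}a\,m(w,a).\tag{3}$$

If $p(a\mid w)>0$, then $m(w,a)$ is an ordinary conditional expectation. If $p(a\mid w)=0$, then $e_i(w)=0$. Hence

$$2t_{ij}-\mathbb E[(X_i+Y_i)X_j]=\sum_wp(w)\sum_a\big(1-p(a\mid w)-e_i(w)\big)\,a\,m(w,a).$$

The two coefficients in parentheses are nonnegative and sum to $1-2e_i(w)$. This proves (1), and (2) follows from $\mathbb E|Y_i|=2e_i$. Clearly $|Y_i|\le1$. Orthogonality follows from $\mathbb E[Y_i\mid W_i]=0$. q.e.d.

**Proof of Lemma 2:** Choose $b_{ij}\in[-1,1]$ with $2t_{ij}=\mathbb E[Z_iX_j]+D_ib_{ij}$. Make every variable a child of all its predecessors. On histories of positive probability, use the conditional probabilities of $p$.

A history of probability zero has a shortest initial segment of probability zero. If this segment ends with $X_i=a$, give each later $X_j$ the conditional mean $ab_{ij}$. Complete the mechanisms arbitrarily.

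In (3), the terms with $p(a\mid w)>0$ sum to $\mathbb E[Z_iX_j]$. The others have total weight $D_i$ and satisfy $a\,m(w,a)=b_{ij}$. For the last assertion, note that $Z_i=X_i$ and $D_i=1$. q.e.d.

**Proof of Lemma 3:** We show by induction that the mechanisms of $X_1,\dots,X_j$ are limits of positive mechanisms giving the correct columns up to $j$. The case $j=1$ is trivial.

The mechanism of $X_j$ is a point $f$ in a cube $[0,1]^N$. Its column is $\Lambda f$, where the linear map $\Lambda$ depends continuously on the earlier mechanisms. By assumption, $\Lambda f$ is interior to $\Lambda[0,1]^N$. Thus $\Lambda$ is surjective and $\Lambda f=\Lambda f'$ for some $f'$ in the open cube. Convex combinations of $f$ and $f'$ give positive solutions arbitrarily close to $f$. By surjectivity, each of these can be corrected slightly to remain a positive solution after a sufficiently small change of $\Lambda$. Apply this to the approximations given by the induction hypothesis. q.e.d.

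The next two proofs use a simple family of mechanisms. Give $X_j$ the conditional mean

$$\mu_j=a_j+\sum_{i<j}b_{ij}(X_i-\mu_i),\tag{4}$$

defined recursively as a function of its predecessors, and suppose that always $|\mu_j|\le1$. Then $X_j$ has mean $a_j$, and the strength of $X_i$ on $X_j$ is $b_{ij}$. Indeed, under $do(X_i=a)$, every $X_l-\mu_l$ with $l\ne i$ has mean zero, and the distribution of $\mu_i$ is unchanged.

**Proof of Theorem 1:** (a) Let $w$ range over the values of the last $\min(d,m)$ variables up to and including $X_m$. Let $P_j(w)$ be the probability of $X_j=1$ when the chain is continued from $w$. For $i\le m<j$,

$$t_{ij}=\sum_w\big[p(w\mid do(X_i=1))-p(w\mid do(X_i=-1))\big]P_j(w).$$

The brackets sum to zero, so the rank is at most $2^d-1$.

A model with at most $d$ parents per variable has at most $n2^d$ parameters, and its table is a polynomial function of them. If $n2^d<\binom n2$, the image is a null set. There are only finitely many graphs.

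(b) Choose $q$ so large that $K=2^q-1\ge3q$ and that $\kappa=(q+1)/K$ satisfies $(1-3\kappa)(1+\gamma/2)>1$. Put

$$g=3(2q+3),\qquad G=g+2q,\qquad p_0=2^{-q-3},\qquad c=\frac{p_0}{4(g+1)(g^2+1)}.$$

We first construct a model in which mechanisms may use the whole past, and then reduce its memory.

*Step 1: The layout.* Call $X_1,\dots,X_g$ the *seeds*, with values $x$. Split them into $2q+3$ triples and take the product of each triple. Of these products, $q$ are the *initial masks* and the other $q+3$ form the *selector*. Through a fixed surjection, the selector determines

- a phase $\varphi\in\{0,1,2\}$,
- a residue $\psi$ modulo $K$,
- a flag, which is on or off.

If the seeds are independent fair coins, each such combination has probability at least $p_0$.

Cut the positions after $g+\varphi q$ into blocks of length $K$. The first $q$ positions in each block are its *masks*. Assign the $K$ nonempty subsets of these masks to the positions of the block, in a fixed order with the singletons first. Let $u_j$ be the product of the mask values in the subset assigned to $j$. For $g<j\le g+\varphi q$, let the $u_j$ be products of distinct nonempty subsets of the initial masks. Since $K\ge3q$, each position is a mask for at most one phase.

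*Step 2: The mechanisms.* After the seeds, each history carries a *label* $\lambda$. It is either a quiet label $x$ or an alarm label $(x,i,a)$. Every label has a sequence of signs $z_\lambda(j)$, chosen in Step 5, with $z_\lambda(j)=1$ for $j\le G$.

A position $j>g$ that is not a mask is a *slot* if $j\equiv\psi\pmod K$ and either the flag is on or the current label is an alarm. Otherwise it is a *check*. For parameters $|b_{ij}|\le1/(g+1)$, use these mechanisms:

- At a mask, $X_j$ is a fresh fair coin.
- At a check, $X_j=u_jz_\lambda(j)$.
- At a slot, $X_j$ is a fresh coin whose mean is the sum of $\sum_{l\le g}b_{lj}x_l$, if the flag is on, and $ab_{ij}$, if $\lambda=(x,i,a)$.

The label starts as $x$. It changes permanently to $(x,i,a)$ after the first check $i$ at which $X_i=a\ne u_iz_x(i)$. This can only happen under an intervention. No mechanism uses the value of an earlier slot.

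*Step 3: Strengths when the seeds are fair.* Let $j>g$ and $i<j$, and consider $\mathbb E[X_j\mid do(X_i=a)]$. The event that $j$ is a mask contributes zero. The event that it is a check contributes the expectation of $u_j$ times the factor $z_\lambda(j)\mathbf 1\{j\text{ is a check}\}$. This also vanishes:

- If $j>G$, the factor depends only on $x$ and, when $i>g$, on $u_i$. Given these, $u_j$ is fair, because distinct nonempty products of independent fair coins are pairwise independent.
- If $j\le G$, the factor depends only on the selector and, when $i>g$, on $u_i$. Given the selector and $u_i$, or the selector and one seed, $u_j$ is again fair.

Here intervening on a fair seed or a mask is the same as conditioning on it. So only slots contribute.

If $i\le g$, no alarm occurs. Given the selector, the seeds are fair and pairwise independent. Hence $t_{ij}=w_{ij}b_{ij}$, where $w_{ij}\ge p_0$ is the probability that $j$ is a slot with the flag on.

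If $i>g$, the term $\sum_lb_{lj}x_l$ contributes equally under both interventions and cancels. Whenever $i$ is a check, exactly one of the two interventions raises an alarm. Hence $t_{ij}=w_{ij}b_{ij}$, where $2w_{ij}$ is the probability that $i$ is a check, $j$ is not a mask, and $j\equiv\psi$. Some phase makes neither $i$ nor $j$ a mask. Taking this phase, $\psi\equiv j$ and the flag off shows that $w_{ij}\ge p_0/2$.

*Step 4: Matching a given table.* Let $t$ be bounded by $c$. Give the seeds the mechanisms (4), with zero constants and coefficients $t_{ij}$. Then $|\mu_j|\le2gc$, and the first $g$ columns are correct.

Under any single intervention, this changes the distribution of the seeds by at most $g^2c$ in total variation, compared with fair seeds. For $j>g$, the $j$th column is therefore an affine function $F$ of $b=(b_{ij})_{i<j}$ with

$$|F(b)_i-w_{ij}b_i|\le2g^2c\qquad\text{whenever }\|b\|_\infty\le1/(g+1).$$

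For any column $y$ bounded by $2c$, the map

$$b\longmapsto\Big(b_i+\frac{y_i-F(b)_i}{w_{ij}}\Big)_{i<j}$$

sends this cube into itself, by the choice of $c$. Brouwer's theorem gives a fixed point, at which $F(b)=y$. Thus we can match $t$, and each column can be varied in a neighborhood of its target by changing one mechanism. For $j\le g$, the latter follows directly from (4).

*Step 5: Choosing the signs.* Let $\ell$ be the least multiple of $K$ above $(1+\gamma/2)\log n$, and let $s=\lceil\sqrt\ell\rceil$. For large $n$ we have $K\le s\le\ell$. Each $z_\lambda$ will have period $\ell$ beyond $G$.

For an interval $I$ beyond $G$, let $S_\lambda(I)$ be the set of strings on $I$ obtained with arbitrary mask and slot values when all checks obey $\lambda$. We require, for distinct labels $\lambda$ and $\lambda'$:

(i) $S_\lambda(I)\cap S_{\lambda'}(I)=\emptyset$ if $|I|=s$ and at least one label is quiet;

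(ii) $S_\lambda(I)\cap S_{\lambda'}(I)=\emptyset$ if $|I|=\ell$.

Choose the sequences one at a time, quiet labels first, as in Gilbert's (1952) construction of codes. An interval $I$ meets at most $|I|/K+2$ blocks. For either label, these contain at most $v=(q+1)(|I|/K+2)$ masks and slots, so $I$ contains at least $|I|-v$ checks. If one period of $z_\lambda$ is uniformly random and $|I|\le\ell$, the probability of an intersection with a given earlier label is at most

$$2^{2v}\,2^{-(|I|-v)}=2^{6(q+1)-(1-3\kappa)|I|}.$$

By periodicity, only $\ell$ intervals of each length matter. There are $2^g$ quiet labels and at most $(2n+1)2^g$ labels in all. So the probability of violating (i) or (ii) is at most

$$\ell\,2^{g+6(q+1)}\Big(2^{-(1-3\kappa)s}+(2n+1)2^{-(1-3\kappa)\ell}\Big).$$

This tends to zero, so every choice can be made when $n$ is large.

*Step 6: Reducing the memory.* Under at most one intervention, a history obeys all checks except possibly the one that raises its alarm. Take two such histories of equal length that agree on their last $\ell+2s$ positions, all beyond $G$. Number these positions from 1. We claim that the histories end with the same label.

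If both raised an alarm at or before position $2s$, this follows from (ii), applied to the last $\ell$ positions. Otherwise one history is quiet through position $2s$. The other must then be quiet through position $s$, or else positions $s+1,\dots,2s$ would violate (i). By (i), applied to the first $s$ positions, the two have the same seeds. Since $s\ge K$, every later $u_j$ can be computed within the common window. So the first failed check, if any, is the same in both histories. This proves the claim.

Put $d=\ell+2s+G$. For $j\le d+1$, the last $d$ variables are the entire past. For larger $j$, they determine the label and the masks of the current block on all histories just considered. We can therefore implement every mechanism with memory $d$, completing it arbitrarily elsewhere, without changing the table. For large $n$, $d\le(1+\gamma)\log n$. By Step 4, Lemma 3 applies and makes the chain positive. q.e.d.

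Theorems 2 and 3 share the following construction.

**Lemma 4.** *For $h\ge2$ and every $n$, models with $h$ hidden variables are free up to $\frac12(1-3\cdot2^{-h})$.*

**Proof:** Put $M=2^h$. Let $h$ hidden fair coins, placed first, determine a uniform $U\in\{1,\dots,M\}$. Let $H$ be an $M\times M$ matrix of signs with orthogonal rows, such as Sylvester's Hadamard matrix. Let $v_0=1$, and let $v_1,v_2,\dots$ be independent fair coins, which serve only to define a distribution. Index the listed variables lexicographically by $(k,a)$, with $k\ge1$ and $1\le a\le M$, and put

$$X_{k,a}=\begin{cases}v_k&\text{if }U=a,\\ H_{aU}\,v_{k-1}&\text{otherwise.}\end{cases}$$

If $U=a$, this variable is a fresh coin and $Z_{k,a}=2v_k$. Otherwise it is determined by its past, since $v_{k-1}=X_{k-1,U}$ for $k\ge2$. Thus $D_{k,a}=1-1/M$.

For a later variable $X_{k',b}$, we have $|\mathbb E[Z_{k,a}X_{k',b}]|\le2/M$. If $k'=k$, the expectation is $M^{-1}\sum_{u\ne a,b}H_{au}H_{bu}$, and the full sum vanishes. If $k'=k+1$, only $U=a$ contributes. If $k'>k+1$, the expectation is zero. By Lemma 2, every table with $2|t_{ij}|\le1-3/M$ is realized. q.e.d.

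The argument is unchanged if $v_0$ is a fair coin, independent of $U$, that is determined by further variables placed at the start.

**Proof of Theorem 2:** Let $t$ be bounded by $1/16$. Put $p(X_1=1)=3/4$. The value of $X_1$ chooses between two systems of mechanisms for $X_2,\dots,X_n$.

If $X_1=1$, use (4) with $a_j=2t_{1j}$, with $b_{ij}=\frac43t_{ij}$ for $2\le i\le6$, and with $b_{ij}=0$ for $i>6$. This is legitimate, since inductively

$$|\mu_j|\le\tfrac18+5\cdot\tfrac1{12}\cdot2=\tfrac{23}{24}.$$

If $X_1=-1$, let $X_2,\dots,X_6$ be independent fair coins. Apply Lemma 4 with $M=8$ to $X_7,\dots,X_n$, taking $U$ from $(X_2,X_3,X_4)$ and $v_0=X_5X_6$. Prescribe the strengths $4t_{ij}$ for $i>6$, which is allowed because $1/4<5/16$. In this system, every variable has mean zero. The variables $X_2,\dots,X_6$ have zero strength on all later ones, because each $v_k$ remains fair given $U$ and any one of these five coins.

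The strength of $X_1$ on $X_j$ is half the difference of the two means, which is $t_{1j}$. For $i\ge2$, the strength is the weighted average over the two systems. This is $\frac34\cdot\frac43t_{ij}$ for $i\le6$, and $\frac14\cdot4t_{ij}$ for $i>6$.

The mechanism of $X_j$ uses only the first $j$ columns, and both numerical conditions above hold strictly. So Lemma 3 applies. q.e.d.

**Proof of Theorem 3:** Put $\delta=\frac12-r+\varepsilon$, so that $\theta=\delta+1/n$.

*Upper bound.* With $\lceil\log n\rceil$ hidden fair coins, distinct rows of a Hadamard matrix define $n$ pairwise orthogonal listed variables. By Lemma 2, every table bounded by $1/2$ is then realized. If $\delta<1/n$, this uses at most $\log(4/\theta)$ hidden variables.

If $\delta\ge1/n$, truncate the entries to $[-(r-\varepsilon),r-\varepsilon]$ and apply Lemma 4 with $h=\lceil\log(3/(2\delta))\rceil\le\log(6/\theta)$.

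*Lower bound.* A model that matches the constant table $-r$ within $\varepsilon$ has all $t_{ij}\le-\frac12+\delta$. We show that any such model, with $h$ hidden variables, satisfies

$$2^h>\frac1{80\theta}.\tag{5}$$

Let $m=\lfloor1/(16\theta)\rfloor\le n/16$. If $m=0$, then (5) is trivial. Otherwise we use second moments, in the manner of Plotkin (1960). By (2), $\mathbb E[X_iX_j]\le2\delta$ for $i\ne j$. Let $S$ be the average of $X_{m+1},\dots,X_n$. Then

$$\mathbb ES^2\le2\theta,\qquad \mathbb E\Big(\sum_{i\le m}X_i\Big)^2\le m+2\delta m^2\le\tfrac98m,\qquad \mathbb E\Big(\sum_{i\le m}Y_i\Big)^2\le m.$$

By (1), $2e_i\le2\delta-\mathbb E[(X_i+Y_i)S]$ for $i\le m$. Summing and applying Cauchy–Schwarz gives

$$2\sum_{i\le m}e_i\le\tfrac18+\Big(\sqrt{9m/8}+\sqrt m\Big)\sqrt{2\theta}\le\tfrac18+\tfrac38+\tfrac1{\sqrt8}<\tfrac78.$$

So with probability at least $9/16$, each of $X_1,\dots,X_m$ takes the value that is most probable given its past, with ties broken by a fixed rule. On this event, the hidden variables determine $(X_1,\dots,X_m)$, by induction along the sequence. Thus at most $2^h$ sign vectors carry probability at least $9/16$.

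For a sign vector $y$, write $\sum_{i\le m}y_iX_i=A-B$, where $A$ and $B$ sum the $X_i$ with $y_i=1$ and with $y_i=-1$, respectively. Then

$$m^2\,p\big((X_1,\dots,X_m)=y\big)\le2\,\mathbb EA^2+2\,\mathbb EB^2\le2(m+2\delta m^2)\le\tfrac94m.$$

Hence $2^h\ge m/4$, and $1/(16\theta)<m+1\le5\cdot2^h$. This is (5). q.e.d.

For Theorem 4, let $\mathcal F$ be the set of all functions $f:\{\pm1\}^k\to\{\pm1\}$. Let $\langle f,g\rangle$ be the average of $fg$, and let $\pi_1,\dots,\pi_k$ be the coordinate functions. Write $\operatorname{Ent}$ for Shannon entropy and $\Phi$ for the binary entropy function.

**Lemma 5.** *Let $(G_f)_{f\in\mathcal F}$ be random signs with $|\mathbb E[G_fG_g]-\langle f,g\rangle|\le\tau$ for all $f,g$. If $\beta=175\tau\le1/2$, then*

$$\operatorname{Ent}(G_{\pi_1},\dots,G_{\pi_k})\ge(1-\beta-\Phi(\beta))k-2.$$

**Proof:** Multiply every $G_f$ by $G_1$, where $1$ is the constant function. This preserves the hypothesis and raises the entropy in question by at most one bit. So assume $G_1=1$.

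The identity $1+f+g-fg-2\max(f,g)=0$ and the hypothesis give

$$\mathbb E\big(1+G_f+G_g-G_{fg}-2G_{\max(f,g)}\big)^2\le36\tau.$$

If $G_{fg}\ne G_fG_g$, the first four terms sum to $0$ or $4$, so the square is at least $4$. Hence

$$p(G_{fg}\ne G_fG_g)\le9\tau\qquad\text{for all }f,g.\tag{6}$$

For $A\subseteq\{\pm1\}^k$, put $\chi_A(f)=\prod_{y\in A}f(y)$. These are the characters of the group $\mathcal F$. For each outcome, expand $f\mapsto G_f$ in these characters. By Parseval's identity, the average of $G_fG_gG_{fg}$ over $f$ and $g$ satisfies

$$\operatorname{avg}_{f,g}G_fG_gG_{fg}=\sum_A\widehat G(A)^3\le\max_A\widehat G(A).$$

Let $A$ be a maximizer, now a random set. By (6), $p(G_g\ne\chi_A(g))\le9\tau$ for an independent uniform $g$. Apply this to $g$ and to $fg$, and use (6) again. For *every fixed* $f$, we obtain

$$p(G_f\ne\chi_A(f))\le27\tau,\qquad\text{hence}\qquad|\mathbb E\chi_A(f)-\langle f,1\rangle|\le55\tau.$$

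Average the last inequality over $f$ with independent values of mean $1/2$, then of mean $-1/2$, and subtract:

$$\mathbb E\big[2^{-|A|}-(-2)^{-|A|}\big]\ge1-110\tau.$$

The integrand is $1$ when $|A|=1$ and at most $1/4$ otherwise. So $p(|A|\ne1)\le147\tau$.

Let $\xi$ be the element of $A$ when $|A|=1$, and a fixed point otherwise. Then $p(G_f\ne f(\xi))\le174\tau$ for every $f$. It follows that $|\mathbb Ef(\xi)-\langle f,1\rangle|\le349\tau$ for every $f$, so $\xi$ is within $\beta$ of uniform in total variation. Coupling $\xi$ with a uniform point and applying Fano's inequality gives $\operatorname{Ent}(\xi)\ge(1-\beta)k-1$. Finally, each coordinate of $\xi$ differs from the corresponding $G_{\pi_i}$ with probability at most $\beta$. Thus

$$\operatorname{Ent}(\xi)\le\operatorname{Ent}(G_{\pi_1},\dots,G_{\pi_k})+k\Phi(\beta).$$

Restoring the bit lost in the normalization completes the proof. q.e.d.

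**Proof of Theorem 4:** *Upper bound.* Take a model with table $t$ and put $R_{ij}=\mathbb E[X_iX_j]$. Draw $M=2^h$ independent samples, where $h=\lceil\log(\varepsilon^{-2}\ln n)\rceil$. By Hoeffding's (1963) inequality, the probability that some empirical value $\widehat R_{ij}$ differs from $R_{ij}$ by more than $2\varepsilon$ is at most $n(n-1)e^{-2M\varepsilon^2}<1$. Fix samples for which this does not happen, and let $h$ hidden fair coins select one of them. By (2) and Lemma 2, the table $t+(\widehat R-R)/2$ is realized. It is within $\varepsilon$ of $t$.

*Lower bound.* Choose an odd $L$ with $\frac12+\frac1{2L}\le r$. Let $k$ be the largest integer with $2L\cdot2^{2^k}\le n$, so that $k=\log\log n-O_r(1)$. Enumerate $\mathcal F$, beginning with $\pi_1,\dots,\pi_k$. For each $f$ in turn, list a *minus group* and then a *plus group*, each of $L$ variables.

Define a reference distribution as follows. Choose $x\in\{\pm1\}^k$ uniformly. Given $x$, the groups are independent, and each group for $f$ is uniform among the sign vectors with sum $f(x)$. The reference correlation $R_{VW}=\mathbb E[VW]$ is $-1/L$ for distinct variables in one group. It is $\langle f,g\rangle/L^2$ for variables in different groups belonging to $f$ and $g$. For $V$ before $W$, prescribe

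$$t_{VW}=\begin{cases}(R_{VW}-1)/2&\text{if they share a group or }W\text{ is in a minus group,}\\(R_{VW}+1)/2&\text{otherwise.}\end{cases}$$

Place any remaining listed variables last, as independent fair coins with zero entries. The table is bounded by $r$. It is possible by Lemma 2, with hidden variables generating the reference distribution.

Now take any model with $h$ hidden variables that matches this table within $\varepsilon$. From here on, expectations refer to that model. By (2), $\mathbb E[VW]\le R_{VW}+2\varepsilon$ in the first case above, and $\mathbb E[VW]\ge R_{VW}-2\varepsilon$ in the second. The group sums $S_f^-$ and $S_f^+$ therefore satisfy

$$\mathbb E(S_f^\pm)^2\le1+2\varepsilon L^2,\qquad\mathbb E[S_f^-S_f^+]\ge1-2\varepsilon L^2.$$

The difference $\Delta_f=S_f^+-S_f^-$ is an even integer, so

$$\mathbb E|\Delta_f|\le\tfrac12\mathbb E\Delta_f^2\le4\varepsilon L^2.\tag{7}$$

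For $f$ before $g$, we have

$$\mathbb E[S_f^+S_g^+]\ge\langle f,g\rangle-2\varepsilon L^2,\qquad\mathbb E[S_f^+S_g^-]\le\langle f,g\rangle+2\varepsilon L^2.$$

Together with (7) and $|S_f^+|\le L$, this gives $|\mathbb E[S_f^+S_g^+]-\langle f,g\rangle|\le6\varepsilon L^3$.

Let $G_f$ be the sign of the odd integer $S_f^+$. Then

$$|S_f^+S_g^+-G_fG_g|=|S_f^+S_g^+|-1\le\tfrac12\big((S_f^+)^2+(S_g^+)^2\big)-1,$$

and the right side has expectation at most $2\varepsilon L^2$. So the hypothesis of Lemma 5 holds with $\tau=8\varepsilon L^3$.

Next, let $V$ be one of the first $2Lk$ listed variables, and let $g$ be the last function in the enumeration. The value $R=R_{VW}$ is the same for all $W$ in the two groups for $g$. By (1),

$$\mathbb E[(V+Y_V)W]\ge R-2\varepsilon+2e_V\quad\text{for $W$ in the plus group},$$

$$\mathbb E[(V+Y_V)W]\le R+2\varepsilon-2e_V\quad\text{for $W$ in the minus group}.$$

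Sum over the groups, subtract, and use (7):

$$4L(e_V-\varepsilon)\le\mathbb E[(V+Y_V)\Delta_g]\le8\varepsilon L^2.$$

Thus $e_V\le3\varepsilon L\le\tau$. By concavity of $\Phi$, the entropy of $V$ given its past is at most $\Phi(\tau)$.

The signs $G_{\pi_1},\dots,G_{\pi_k}$ are functions of the first $2Lk$ listed variables. Apply the chain rule to all variables, listed and hidden, up to the last of these. Each hidden variable contributes at most one bit, so

$$\operatorname{Ent}(G_{\pi_1},\dots,G_{\pi_k})\le h+2Lk\,\Phi(\tau).$$

For $\beta=175\tau\le1/2$, Lemma 5 yields

$$h\ge\big(1-\beta-\Phi(\beta)-2L\Phi(\tau)\big)k-2.$$

Since $L$ depends only on $r$, the coefficient of $k$ exceeds $\alpha$ for all sufficiently small $\varepsilon$. The lower bound follows for large $n$. q.e.d.
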